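# Limits of Superiorization in MIMO Detection: Minimax Error of Matrix–Vector Detectors in Large Systems at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far inverse-free MIMO detectors, such as the superiorized adaptive projected subgradient method (APSM), can be improved in the worst case. We consider QPSK symbols, channels with singular values in $[1/\kappa,1]$, and all detectors that access the channel only through matrix–vector products. Randomization and unlimited computation are allowed. Let the dimension grow and the noise vanish subexponentially in the dimension. We show that the optimal symbol error ratio after $t$ iterations of two products each, in the worst case over channels and symbol vectors, tends to
$$\frac{1}{2\cosh^2(t\gamma)},\qquad \gamma=\ln\frac{\kappa+1}{\kappa-1}.$$
A linear Chebyshev filter followed by one dithered slicing step attains this value, so no use of the constellation inside the iteration can improve on it. For uniform symbols that are independent of the channel, we prove matching bounds in two regimes, under explicit conditions on the dimension and the noise. With $2\le T\le\kappa$ products, the best guaranteed advantage over guessing is of order $T/\kappa$. For fixed $\kappa$ and $T\to\infty$, the best guaranteed error ratio is $\exp(-e^{\gamma T+O(\ln T)})$.

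## I. Introduction

Prior knowledge about a signal can often be built into an iterative estimator at almost no cost per iteration. In multiple-input multiple-output (MIMO) detection, this knowledge is the finite constellation, and many detectors alternate between linear steps and steps that move the estimate towards it.

Fink, Cavalcante, and Stańczak [1] obtain detectors of this type by superiorization. They prove that the APSM tolerates summable perturbations, and they use these perturbations to favor constellation points. Their detectors need two matrix–vector products per iteration and converge on every channel. They also suggest that parameter tuning or deep unfolding could reduce the number of iterations. Their guarantee does not say how many symbols are correct after a given number of iterations, which leaves open how much a better choice of perturbations could achieve on arbitrary channels.

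Our first aim is to answer this question for worst-case symbol vectors. We construct channels on which no detector based on matrix–vector products beats a linear filter with a final slicer, in the limit of large systems at high signal-to-noise ratio (SNR). The resulting minimax error is exact, including its constant (Corollary 1).

Our second aim is to treat uniformly distributed symbols, as in the model of [1]. On worst-case channels, linear filtering again has the optimal order of performance in an initial phase and the optimal doubly exponential rate in a final phase (Theorem 3). We do not determine the optimal error between these phases.

### A. Relation to Existing Studies on Matrix–Vector Complexity

For linear systems with real-valued solutions, Nemirovsky [2] established the optimality of Chebyshev-type methods among deterministic algorithms. Lower bounds for randomized algorithms were developed for regression in [3] and for Gaussian sampling in [4]. Dereziński, Epperly, and Meyer [5] showed that relative residual $\epsilon$ requires $\Omega(\kappa\ln(1/\epsilon))$ products, with a constant within a factor of about four of the upper bound. Shamir [6] gave a simpler proof of a bound of this order; see also [7].

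These results do not imply lower bounds for detection. Without noise, a single generic linear measurement identifies a binary vector, a phenomenon exploited in [8]. One product then suffices on every invertible channel (see Remark 1). A lower bound for detection must therefore limit what exhaustive search over the constellation can extract from exact products when the noise is small but positive.

For i.i.d. Gaussian matrices, approximate message passing is asymptotically optimal within a class of first-order methods [9]. Polynomial-time detection at the maximum likelihood threshold for such matrices was obtained in [10]. These studies concern one benign ensemble. We are not aware of an earlier minimax result for matrix–vector detection over all channels with a given condition number.

Several ideas below are borrowed:

- Extremal tridiagonal instances and Chebyshev filters are classical [2], [11].
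- The round-by-round argument of Section II follows the pattern of pointer-chasing bounds [12].
- Truncated likelihood ratios were used for matrix–vector lower bounds in [13].
- The enlarged Krylov oracle in Appendix D is adapted from [4].

The new steps are a pointer-chasing bound for binary vectors hidden by random rotations, and its combination with a repetition pattern that turns unrecovered energy into symbol errors with no asymptotic loss.

### B. Preliminaries and Notation

Norms are Euclidean or spectral, and $\Pi_S$ is the orthogonal projector onto a subspace $S$. We write $\mathcal Z_r:=\{\pm r^{-1/2}\}^r$. A Haar matrix is a uniformly distributed orthogonal matrix. The letters $c$ and $C$ denote positive absolute constants, and $f\lesssim g$ means $f\le Cg$. All algorithms are assumed measurable.

**Fact 1** (see, e.g., [14]). Let $O_1,\dots,O_L$ be independent Haar matrices, independent of some side information. Suppose that finitely many products $O_jv$ or $O_j^\top u$ are evaluated, each chosen from the side information and the earlier results. Let $V_j$ be the span of the vectors $v$ and $O_j^\top u$ that occurred for $O_j$, and let $W_j:=O_jV_j$. Given the side information and the results, the restrictions of the $O_j$ to $V_j^\perp$ are independent, uniformly distributed isometries onto $W_j^\perp$.

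This follows by induction, because a uniform isometry conditioned on the image of one vector is uniform on the orthogonal complement.

**Fact 2** [15, Theorem II.13]. Let $m\ge k$ and $u\geq0$. With probability at least $1-2e^{-u^2/2}$, all singular values of an $m\times k$ standard Gaussian matrix are within $\sqrt k+u$ of $\sqrt m$.

**Fact 3.** The total variation distance between $\mathcal N(v,\sigma^2I)$ and $\mathcal N(v',\sigma^2I)$ is at most $\|v-v'\|/(2\sigma)$.

## II. Binary Vectors Hidden by a Chain of Rotations

In this section, we show that a chain of random rotations has to be followed one link at a time, even if all vectors along it are known to be binary. Lemmas 1 and 2 are the tools for Theorem 1, the main result of the section. The first bounds the overlap of a random vector with a fixed subspace.

**Lemma 1.** Let $z$ be uniform on $\mathcal Z_r$ or on the unit sphere of $\mathbb R^r$, and let $\dim S\le k$. Then
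$$\mathbb E\exp\big(r\|\Pi_Sz\|^2/2\big)\le 2r^{k/2}.$$

*Proof:* See Appendix A.

The second bounds the evidence that a few products can give for a relation $Oz\approx z'$. Let $\pi_\delta$ be the probability that a uniform unit vector in $\mathbb R^r$ is within distance $\delta$ of a given unit vector.

**Lemma 2.** Let $r\ge3$ and $0<\delta\le1/r$. Then $\pi_\delta\ge\delta^{r-1}/(4r)$. Moreover, consider an $r\times r$ matrix $O$ as in Fact 1, with $\dim V\le k\le r-2$. Let $z,z'$ be unit vectors determined by the side information, and let $R$ be either $\|\Pi_Vz\|^2$ or $\|\Pi_Wz'\|^2$. Whenever $R\le1/2$,
$$\frac{\Pr(\|Oz-z'\|\le\delta\mid\text{side information, results})}{\pi_\delta}\le4r\,\delta^{-k}\exp\big(r(R+R^2)/2\big).$$

*Proof:* See Appendix B.

The coefficient $r/2$ of the squared overlap is the same in both lemmas. Hence the evidence for a binary candidate is offset, to first order, by the rarity of candidates with that overlap.

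We now define the chain. Under a law $\mathbb Q$, let $z_0,\dots,z_L$ be uniform on $\mathcal Z_r$ and let $O_1,\dots,O_L$ be Haar, all independent. Set
$$\mathcal A_j:=\{\|O_jz_{j-1}-z_j\|\le\delta\},\qquad \mathbb P:=\mathbb Q(\,\cdot\mid\mathcal A_1\cap\dots\cap\mathcal A_L).\tag{1}$$
A *chain algorithm* receives $z_0$ and an independent random seed. In each round it chooses, for every $j$, one of the matrices $O_j,O_j^\top$ and at most two vectors. It then receives all the corresponding products at once. In $L$ rounds it can compute $O_L\cdots O_1z_0$, which is within $L\delta$ of $z_L$. With one round fewer, its output is almost orthogonal to $z_L$.

**Theorem 1.** Let $L\ge2$, $r\ge8$, $0<\delta\le1/r$, and $r\ge160L^5\ln(1/\delta)$. If a chain algorithm uses $L-1$ rounds and returns $\hat z$ with $\|\hat z\|\le1$, then
$$\mathbb P\left(\langle\hat z,z_L\rangle^2>\frac{40L^3\ln(1/\delta)}{r}\right)\le\delta .$$

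*Proof:* See Appendix C.

## III. Application to MIMO Detection

We use the real-valued model for QPSK signals,
$$y=Hs+\sigma w,\qquad s\in\{\pm1\}^n,\qquad w\sim\mathcal N(0,I),$$
with $n\ge2$ and $0<\sigma\le1$. For $\kappa>1$, let $\mathcal H_\kappa$ be the set of real $n\times n$ matrices with all singular values in $[1/\kappa,1]$. Define
$$\alpha:=\frac{1+\kappa^{-2}}2,\quad\beta:=\frac{1-\kappa^{-2}}2,\quad\gamma:=\ln\frac{\kappa+1}{\kappa-1},\quad\varepsilon_t:=\frac1{\cosh(t\gamma)}.$$
Note that $\cosh\gamma=\alpha/\beta$ and $\gamma\ge2/\kappa$.

Section III-A defines the class of detectors, and Section III-B gives upper bounds. Sections III-C and III-D construct the hard channels. Section III-E treats uniform symbols.

### A. Matrix–Vector Detectors

**Definition 1.** A *$T$-product detector* knows $n,\kappa,\sigma$ and receives $y$ and an independent random seed. It evaluates at most $T$ adaptively chosen products $Hv$ or $H^\top v$ and returns $\hat s\in\{\pm1\}^n$. It has no other access to $H$, and its remaining computations are unrestricted.

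Running $t$ iterations of [1, Algorithm 1] and slicing the result gives a $2t$-product detector. This remains true for any levels, relaxation parameters, and perturbations, summable or not, that are computed without further access to $H$. It includes rules trained offline on a channel distribution. Detectors that read entries of $H$ or factorize it are not covered.

Let $\mathrm{SER}(D,H,s)$ be the expected fraction of wrong entries in the output of a detector $D$. We study
$$\mathcal E^{\rm wc}_T:=\inf_D\sup_{H\in\mathcal H_\kappa}\max_s\mathrm{SER}(D,H,s),\qquad \mathcal E^{\rm av}_T:=\inf_D\sup_{H\in\mathcal H_\kappa}2^{-n}\sum_s\mathrm{SER}(D,H,s),$$
where the infima range over $T$-product detectors.

### B. A Chebyshev Detector

Let $\mathcal C_t$ be the Chebyshev polynomial of degree $t\ge1$, and let
$$f_t(\lambda):=1-\varepsilon_t\,\mathcal C_t\big((\alpha-\lambda)/\beta\big),\qquad F:=f_t(H^\top H).$$
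Then $f_t(0)=0$ and $\|I-F\|\le\varepsilon_t$. Since $f_t(\lambda)/\lambda$ is a polynomial of degree $t-1$, the vector
$$x:=F(H^\top H)^{-1}H^\top y=Fs+\sigma FH^{-1}w\tag{2}$$
can be computed with $2t-1$ products and no inverse.

**Proposition 1.** For every $H\in\mathcal H_\kappa$, the following hold.

(a) Let $\hat s_i=\operatorname{sign}(x_i+u_i)$, where the $u_i$ are independent with density $(1-|u|)_+$. For every $s$, the SER is at most $\varepsilon_t^2/2+2\kappa^2\sigma^2$.

(b) If $\varepsilon_t\sqrt n\le1/2$, then $\Pr(\operatorname{sign}(x)\ne s)\le2n\exp(-1/(32\kappa^2\sigma^2))$ for every $s$.

(c) For uniform $s$, the SER of $\operatorname{sign}(x)$ is at most $2\exp(-1/(2\varepsilon_t^2+8\kappa^2\sigma^2))$.

(d) Let $t\le\kappa$ and $\kappa\sigma\le1$. Use one more product to replace $y$ by $y+Hg$, where $g\sim\mathcal N(0,I)$. For uniform $s$, the SER of $\operatorname{sign}(x)$ is then at most $1/2-ct/\kappa$.

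*Proof:* (a) Put $e=1-s_ix_i$. Given $x$, the error probability at position $i$ equals $0$, $e^2/2$, $1-(2-e)^2/2$, and $1$ for $e$ in $(-\infty,0]$, $[0,1]$, $[1,2]$, and $[2,\infty)$, respectively. It never exceeds $e^2/2$. The SER is therefore at most $\mathbb E\|x-s\|^2/(2n)$. The claim follows from (2) and $\|FH^{-1}\|\le2\kappa$.

(b) Each entry of $(I-F)s$ has modulus at most $1/2$. Each entry of the noise term in (2) is Gaussian with variance at most $4\kappa^2\sigma^2$. Apply a union bound.

(c) The variable $x_i-s_i$ is a sum of independent signs and Gaussians with total variance at most $\varepsilon_t^2+4\kappa^2\sigma^2$. Apply the sub-Gaussian tail bound at level one.

(d) Let $\nu^2:=(F^2)_{ii}$. Since $0\preceq F\preceq2I$, we have $F_{ii}^2\le\nu^2\le2F_{ii}$. Write $x_i=F_{ii}s_i+X+G$ with three independent terms. Here $X$ is symmetric with variance at most $\nu^2$, and $G$ is centered Gaussian with variance in $[\nu^2,2\nu^2]$.

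With probability at least $3/4$ we have $|X|\le2\nu$, and the density of $G$ is at least $c/\nu$ on $[-3\nu,3\nu]$. Hence
$$\Pr(|X+G|<F_{ii})\gtrsim F_{ii}/\nu\gtrsim\sqrt{1-\varepsilon_t}\gtrsim t/\kappa,$$
where the last step uses $\cosh(t\gamma)\ge1+2t^2/\kappa^2$. The error probability is $\frac12-\frac12\Pr(|X+G|<F_{ii})$. ∎

### C. An Extremal Bidiagonal Matrix

We need the classical extremal instance for Chebyshev iteration in the following explicit form. Indices run from $0$ to $t$, and $\mathbf e_j$ denotes a standard basis vector.

**Proposition 2.** For $t\ge1$, there are a lower bidiagonal matrix $B$, with positive diagonal and negative subdiagonal, and a positive unit vector $a$ such that:

(a) the singular values of $B$ lie in $[1/\kappa,1]$, and this remains true if subdiagonal entries are moved towards zero;

(b) $Ba$ is a multiple of $\mathbf e_0$, and $a_t=\varepsilon_t$;

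(c) $a_t\le\kappa a_j$ for all $j$.

*Proof:* Let $N$ be the transition matrix of the reflecting random walk on $\{0,\dots,t\}$. Thus $N_{01}=N_{t,t-1}=1$ and $N_{j,j\pm1}=1/2$ for $0<j<t$. With $D:=\operatorname{diag}(\frac12,1,\dots,1,\frac12)$, the matrix
$$J:=\alpha I-\beta D^{1/2}ND^{-1/2}$$
is symmetric, tridiagonal, and invariant under reversal of the indices. Its spectrum lies in $[\kappa^{-2},1]$. Let $J=BB^\top$ be its Cholesky factorization. Then $B$ has the stated signs and singular values.

(a) Conjugation by $\operatorname{diag}((-1)^j)$ turns $B$ into its entrywise modulus. The matrix $B^{-1}$ is entrywise nonnegative. No entry of these two nonnegative matrices increases when subdiagonal entries move towards zero, so neither $\|B\|$ nor $\|B^{-1}\|$ increases.

(b) The vector with entries $q_j:=\cosh((t-j)\gamma)$ satisfies $(Nq)_j=q_j\cosh\gamma$ for $j\ge1$. Hence $h:=J^{-1}\mathbf e_0$ is proportional to $D^{1/2}q$, which gives $h_t/h_0=\varepsilon_t$.

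The positive vector $\tilde a:=B^{-1}\mathbf e_0=B^\top h$ satisfies $\|\tilde a\|^2=h_0$ and $\tilde a_t=B_{tt}h_t$. By the reversal symmetry,
$$B_{tt}^{-2}=\|B^{-1}\mathbf e_t\|^2=(J^{-1})_{tt}=h_0.$$
Thus $a:=\tilde a/\|\tilde a\|$ has $a_t=h_t/h_0=\varepsilon_t$.

(c) The matrix $B$ maps $(0,\dots,0,a_j,\dots,a_t)^\top$ to $B_{jj}a_j\mathbf e_j$. This image has norm at most $a_j$, and $\|B^{-1}\|\le\kappa$. ∎

### D. The Minimax Symbol Error Ratio

A binary vector cannot have entries of different sizes $a_j$. We obtain the same energy profile by repeating the $j$th block of symbols a number of times roughly proportional to $a_j^2$. The last block then occupies a fraction close to $\varepsilon_t^2$ of the positions, and Theorem 1 keeps it hidden.

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Let $t\ge1$ and $0<\eta<1$, and suppose that
$$n\varepsilon_t^2\ge C_0\,\kappa^2t^6\eta^{-3}\ln(n/\sigma).\tag{3}$$
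Then there is a distribution of $(H,s)$ on $\mathcal H_\kappa\times\{\pm1\}^n$ under which every $2t$-product detector makes at least $(1-\eta)\,n\varepsilon_t^2/2$ symbol errors with probability at least $1-2/n$.

*Proof:* Set
$$L:=2t+1,\qquad\delta:=\sigma/n^2,\qquad r:=\lceil160L^5\eta^{-2}\ln(1/\delta)\rceil .$$
For large $C_0$, condition (3) gives
$$rL\kappa^2\le\eta n\varepsilon_t^2/2.\tag{4}$$
In particular, $rL\le n$ and $\delta\le1/(4r)$, so Theorem 1 applies. Draw the chain from $\mathbb P$, and take $B$ and $a$ from Proposition 2.

*The symbols.* Define
$$d_0:=\big\lfloor\lfloor n/r\rfloor a_0^2\big\rfloor,\qquad d_j:=\lfloor d_{j-1}a_j^2/a_{j-1}^2\rfloor\quad(1\le j\le t).$$
Then $r\sum_jd_j\le n$. The rounding at step $j$ lowers $d_j/a_j^2$ by at most $1/a_j^2$. Proposition 2(c) therefore gives $d_t\ge\lfloor n/r\rfloor\varepsilon_t^2-(t+1)\kappa^2$, and (4) yields
$$rd_t\ge n\varepsilon_t^2-rL\kappa^2\ge(1-\eta/2)\,n\varepsilon_t^2.\tag{5}$$
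Since $d_t>0$, all $d_j$ are positive.

Let $s$ consist of $d_j$ copies of $\sqrt r\,z_{2j+1}$ for $j=0,\dots,t$, followed by ones. On each group of copies, apply a fixed orthogonal map that separates their normalized sum from their differences. This gives a deterministic orthogonal matrix $\Phi$ and a deterministic vector $\phi$ such that
$$\Phi s=(x^{(0)},\dots,x^{(t)},\phi),\qquad x^{(j)}:=\sqrt{rd_j}\,z_{2j+1}.$$

*The channel.* Let $B'$ be the lower bidiagonal matrix with the diagonal of $B$ and with
$$B'_{j,j-1}:=-B_{jj}\sqrt{d_j/d_{j-1}}.$$
Proposition 2(b) gives $B_{j,j-1}=-B_{jj}a_j/a_{j-1}$, so $|B'_{j,j-1}|\le|B_{j,j-1}|$. Hence $B'$ has singular values in $[1/\kappa,1]$. Define a block lower bidiagonal matrix $M$ and the channel $H$ by
$$M_{jj}:=B_{jj}O_{2j+1}^\top,\qquad M_{j,j-1}:=B'_{j,j-1}O_{2j},\qquad H:=\operatorname{diag}(M,I)\,\Phi .$$
With $U_0:=I$ and $U_l:=O_l\cdots O_1$, we have
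$$M=\operatorname{diag}(U_{2j})\,(B'\otimes I_r)\,\operatorname{diag}(U_{2j+1})^\top .$$
Thus $H\in\mathcal H_\kappa$.

*The observation.* For $1\le j\le t$, the $j$th block of $Hs$ is
$$B_{jj}\sqrt{rd_j}\,\big(O_{2j+1}^\top z_{2j+1}-O_{2j}z_{2j-1}\big).$$
Both vectors in the parentheses are within $\delta$ of $z_{2j}$. Block $0$ is within $\delta\sqrt{rd_0}$ of $B_{00}\sqrt{rd_0}\,z_0$. Therefore
$$\|Hs-y^\circ\|\le2\delta\sqrt n,\qquad y^\circ:=(B_{00}\sqrt{rd_0}\,z_0,0,\dots,0,\phi).$$
By Fact 3, replacing $y$ with $y^\circ+\sigma w$ changes every probability by at most $n^{-3/2}$.

*The reduction.* The modified observation depends only on $z_0$ and independent noise. A product with $H$ or $H^\top$ requires one product with each $O_l$ or its transpose, and these can be requested simultaneously. The detector is therefore a chain algorithm with $2t=L-1$ rounds.

Let $\sqrt r\,\hat z$ be the average of its decisions on the $d_t$ copies of $\sqrt r\,z_L$. Then $\|\hat z\|\le1$, and the number of errors on these copies is exactly
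$$rd_t\big(1-\langle\hat z,z_L\rangle\big)/2.$$
By Theorem 1, $|\langle\hat z,z_L\rangle|\le\eta/2$ except with probability $\delta$. The result follows from (5), since $(1-\eta/2)^2\ge1-\eta$ and $\delta+n^{-3/2}\le2/n$. ∎

Together with Proposition 1, this gives our main result.

**Corollary 1.** Fix $\kappa>1$ and let $n\to\infty$.

(a) If $T\ge1$ is fixed, $\sigma\to0$, and $\ln(1/\sigma)=o(n)$, then
$$\mathcal E_T^{\rm wc}\longrightarrow\frac1{2\cosh^2(\lceil T/2\rceil\gamma)}.\tag{6}$$

(b) Fix $\zeta>0$ and $0<\epsilon<1$, and let $\sigma=n^{-\zeta}$. The minimax probability of $\hat s\ne s$, in the worst case over $(H,s)$, tends to one if $1\le T\le(1-\epsilon)\gamma^{-1}\ln n$. It tends to zero if $T\ge(1+\epsilon)\gamma^{-1}\ln n$.

*Proof:* Put $t=\lceil T/2\rceil$, so that $2t-1\le T\le2t$. In (a), condition (3) eventually holds for every fixed $\eta$, and Proposition 1(a) gives the matching upper bound.

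For (b), use $e^{-t\gamma}\le\varepsilon_t\le2e^{-t\gamma}$. In the first case, $n\varepsilon_t^2\ge e^{-\gamma}n^\epsilon$ and $t=O(\ln n)$, so (3) eventually holds with $\eta=1/2$. In the second case, $\varepsilon_t\sqrt n\to0$ and Proposition 1(b) applies. ∎

**Remark 1.** The condition $\ln(1/\sigma)=o(n)$ cannot be relaxed to $O(n)$. Draw $u\sim\mathcal N(0,I)$, evaluate $H^\top u$, and return a binary vector $s'$ minimizing $|\langle H^\top u,s'\rangle-\langle u,y\rangle|$. An error requires
$$|\langle u,H(s-s')\rangle|\le2\sigma|\langle u,w\rangle|\quad\text{for some }s'\ne s.$$
Comparing both sides with $3^{-n}$ bounds its probability by $\kappa(2/3)^n+2\sigma\sqrt n\,3^n$. For fixed $\kappa$ and $\sigma\le4^{-n}$, one product therefore gives vanishing error.

**Remark 2.** For even $n$, Corollary 1 also holds if $H$ must be the real form of a complex matrix. Take $(H_0,s_0)$ from Theorem 2 in dimension $n/2$, and use $H=\operatorname{diag}(H_0,H_0)$ and $s=(s_0,s_0)$. Each product now involves two vectors per link, which Theorem 1 permits. The total variation bound increases by a factor $\sqrt2$, and the rest of the proof is unchanged.

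### E. Uniformly Distributed Symbols

In Theorem 2, the symbols depend on the channel. The next result shows that both the time scale $\kappa$ and the constant $\gamma$ persist without this dependence.

**Theorem 3.**

(a) There are absolute constants $c,C>0$ such that, if $1\le T\le\kappa$ and $n\ge C\kappa^2\ln(n/\sigma)$, then
$$\mathcal E_T^{\rm av}\ge\tfrac12-CT/\kappa .$$
If also $T\ge2$ and $\kappa\sigma\le1$, then $\mathcal E_T^{\rm av}\le\frac12-cT/\kappa$.

(b) Fix $\kappa>1$ and $\zeta\ge1$, and put $t=\lceil T/2\rceil$. As $T\to\infty$,
$$\ln\ln\big(1/\mathcal E^{\rm av}_T\big)=\gamma T+O(\ln T),$$
uniformly over $\varepsilon_t^\zeta\le\sigma\le\varepsilon_t$ and $n\ge t^8\varepsilon_t^{-2}$.

In both parts, the upper bound on the error is attained by a detector from Proposition 1.

*Proof:* See Appendices D and E.

**Remark 3.** These errors come from the limited number of products. Zero forcing, which inverts $H$, has SER at most $\exp(-1/(2\kappa^2\sigma^2))$ on all of $\mathcal H_\kappa$. In part (a), it can be almost perfect on channels where every detector with $o(\kappa)$ products gets almost half of the symbols wrong.

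## IV. Numerical Values

The table lists the smallest number $t$ of two-product iterations for which the limit (6) is at most a target SER. The entries are evaluations of the formula, and no simulation is involved.

| Target SER | $\kappa=10$ | $\kappa=30$ | $\kappa=100$ |
|---|---|---|---|
| $10^{-2}$ | 14 | 40 | 133 |
| $10^{-4}$ | 25 | 75 | 248 |

These values concern guarantees over all channels and symbol vectors in large systems. They are compatible with the gains from superiorization that [1] reports for a particular channel model.

## V. Conclusion

We determined the minimax SER of matrix–vector detectors for worst-case QPSK vectors in large systems with subexponentially vanishing noise. A Chebyshev filter with one dithered slicing step attains it. In this regime, no choice of superiorization objective, denoiser, or offline training yields a better guarantee, so any such improvement needs assumptions beyond the range of the singular values.

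For uniform symbols, we obtained matching bounds for $T\le\kappa$ and for $T\to\infty$ under the conditions of Theorem 3. Whether the constellation gives a substantial worst-case gain between these regimes remains open.

## VI. Appendix

### A. Proof of Lemma 1

Both distributions satisfy $\mathbb Ee^{\langle h,z\rangle}\le e^{\|h\|^2/(2r)}$ for all $h$. Let $g$ be a standard Gaussian vector in $S$. Then
$$\mathbb Ee^{(r-1)\|\Pi_Sz\|^2/2}=\mathbb Ee^{\sqrt{r-1}\langle g,z\rangle}\le\mathbb Ee^{(r-1)\|g\|^2/(2r)}=r^{(\dim S)/2}.$$
Since $\|\Pi_Sz\|\le1$, replacing $r-1$ by $r$ on the left costs a factor of at most $\sqrt e<2$. ∎

### B. Proof of Lemma 2

Let $\omega_r$ be the volume of the unit ball in $\mathbb R^r$. The cap that defines $\pi_\delta$ projects onto an $(r-1)$-dimensional ball of radius $\delta\sqrt{1-\delta^2/4}$. The unit sphere has area $r\omega_r\le2r\omega_{r-1}$. Since $(1-\delta^2/4)^{(r-1)/2}\ge1/2$, we obtain $\pi_\delta\ge\delta^{r-1}/(4r)$.

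Take $R=\|\Pi_Vz\|^2$; the other case follows by transposition. By Fact 1, $\Pi_{W^\perp}Oz$ is conditionally uniform on the sphere of radius $\rho:=\sqrt{1-R}$ in $W^\perp$. The event in question confines this vector to a fixed ball of radius $\delta$.

The part of the sphere inside that ball lies on the boundary of the intersection of two balls. Surface area is monotone under inclusion of convex bodies, so this part has at most the area of a sphere of radius $\delta$. The conditional probability is thus at most
$$(\delta/\rho)^{r-\dim V-1}\le\delta^{r-k-1}(1-R)^{-r/2}.$$
Finally, $-\ln(1-R)\le R+R^2$ for $0\le R\le1/2$. ∎

### C. Proof of Theorem 1

Put $\xi:=20L^2\ln(1/\delta)/r$ and $R_i:=2i\xi$ for $0\le i\le L-1$. The assumptions give $2\delta\le\xi\le1/(8L^3)$. Hence $R_i\le1/2$ and $LR_i^2\le\xi/2$.

Let $V_j^i$ and $W_j^i$ be the subspaces of Fact 1 after round $i$. Their dimensions are at most $2i$. Let $\mathcal F_i$ be generated by the seed, $z_0,\dots,z_i$, $O_1,\dots,O_i$, and all results of the first $i$ rounds. Define
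$$\mathcal G_i:=\{\|\Pi_{W_j^i}z_j\|^2\le R_i\ \text{ for all }j>i\}.$$
We claim that, for $j>i$ and every $\mathcal F_i$-measurable subspace $S$ with $\dim S\le2L$,
$$\mathbb P\big(\mathcal G_i\cap\{\|\Pi_Sz_j\|^2>R_i+\xi\}\big)\le\delta^2.\tag{7}$$

To prove this, let $\mathbb P_i:=\mathbb Q(\cdot\mid\mathcal A_1\cap\dots\cap\mathcal A_i)$. Given all the vectors $z_l$, the events $\mathcal A_l$ are $\mathbb Q$-independent, each with probability $\pi_\delta$. Hence
$$\frac{d\mathbb P}{d\mathbb P_i}=\prod_{l>i}\frac{\mathbf 1_{\mathcal A_l}}{\pi_\delta}.$$
Under $\mathbb P_i$, the matrices $O_l$ with $l>i$ are independent Haar matrices. They are independent of the side information formed by the seed, all $z_l$, and $O_1,\dots,O_i$. Moreover, $z_{i+1},\dots,z_L$ are independent and uniform given $\mathcal F_i$, because the run of the algorithm is a function of the seed, $z_0$, and the matrices.

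Let $\mathcal B$ be the event in (7). Conditioning on $\mathcal F_i$ and all $z_l$, and applying Fact 1 and Lemma 2, we obtain
$$\mathbb P(\mathcal B)\le(4r\delta^{-2L})^Le^{rLR_i^2/2}\;\mathbb E_{\mathbb P_i}\Big[\mathbf 1_{\mathcal B}\prod_{l>i}\exp\big(r\|\Pi_{W_l^i}z_l\|^2/2\big)\Big].$$
On $\mathcal B$, we have $\|\Pi_{W_j^i}z_j\|^2\le\|\Pi_Sz_j\|^2-\xi$. Insert this bound in the factor with $l=j$ and drop the indicator. Applying Lemma 1 to each factor, conditionally on $\mathcal F_i$, gives
$$\mathbb P(\mathcal B)\le(8r^{L+1}\delta^{-2L})^Le^{-r\xi/4}\le\delta^{-4L^2}\delta^{5L^2}\le\delta^2.$$
Here we used $8\le r\le1/\delta$ and $L\ge2$. This proves (7).

The event $\mathcal G_0$ always holds. Consider round $i+1$ and a link $j>i+1$. The requests of this round are $\mathcal F_i$-measurable, and there are two cases.

- If $O_j^\top$ is applied, then $W_j^{i+1}$ is spanned by $W_j^i$ and the requested vectors. We apply (7) to this subspace and $z_j$.
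- If $O_j$ is applied, let $S$ be spanned by $V_j^i$ and the requested vectors. Then $W_j^{i+1}=O_jS$, and $\mathcal A_j$ implies $\|\Pi_{W_j^{i+1}}z_j\|^2\le\|\Pi_Sz_{j-1}\|^2+2\delta$. Since $j-1>i$, we can apply (7) to $S$ and $z_{j-1}$.

In each application, take the subspace to be $\{0\}$ when the other case occurs. Since $R_i+\xi+2\delta\le R_{i+1}$, we get $\mathbb P(\mathcal G_i\setminus\mathcal G_{i+1})\le2L\delta^2$.

Finally, apply (7) with $i=L-1$, $j=L$, and $S=\operatorname{span}\hat z$. It follows that $\langle\hat z,z_L\rangle^2\le2L\xi$, except with probability at most $2L^2\delta^2\le\delta$. ∎

### D. Proof of Theorem 3(a)

The upper bound is Proposition 1(d) with $t=\lfloor T/2\rfloor$. For the lower bound, put $\theta:=T/\kappa$. We may assume that $\theta$ is below a small absolute constant, since otherwise the claim is trivial for large $C$. The hypothesis on $n$ gives $n\theta^2\ge CT^2\ln(n/\sigma)$.

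*Step 1: The spectrum.* Let $\lambda_j:=\sin(\pi j/(2T))\ge j/T$ for $0\le j\le T$. Let $\Lambda$ be diagonal, and give each eigenvalue $\pm\lambda_j$ with $j\ge1$ the multiplicity $\lceil n\theta^2(j^{-2}+T^{-1})\rceil$. These *strong* eigenvalues occupy at most $8\theta^2n$ dimensions. Divide the remaining dimensions as evenly as possible between the eigenvalues $\pm1/\kappa$.

For a polynomial $p$, write
$$\|p\|_\Lambda^2:=\tfrac1n\operatorname{tr}\,p(\Lambda)^2,\qquad\bar p:=\tfrac12\big(p(1/\kappa)+p(-1/\kappa)\big).$$
We show that, if $\deg p\le T+1$, then
$$|p(\pm1/\kappa)|\lesssim\|p\|_\Lambda,\qquad|p(0)|\lesssim\|p\|_\Lambda,\qquad|\bar p-p(0)|\lesssim\theta\|p\|_\Lambda.\tag{8}$$
The first bound holds because $\pm1/\kappa$ each have multiplicity at least $n/4$.

Write the even part of $p$ as $P(\lambda^2)$, where $\deg P\le T$. Let $l_0,\dots,l_T$ be the Lagrange basis for the Chebyshev–Lobatto nodes $\lambda_j^2$. The barycentric weights of these nodes are proportional to $(-1)^j$, halved at the two ends [16]. Since $\kappa^{-2}\le\lambda_1^2/2$, we have $0<l_0(\kappa^{-2})\le1$ and
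$$|l_j(\kappa^{-2})|\le\frac{2\kappa^{-2}}{\lambda_j^2-\kappa^{-2}}\le\frac{4\theta^2}{j^2}\qquad(j\ge1).$$
Using $\sum_jl_j=1$, the Cauchy–Schwarz inequality, and the chosen multiplicities, we obtain
$$|\bar p-p(0)|\le\sum_{j\ge1}\frac{4\theta^2}{j^2}\big(|P(\lambda_j^2)|+|p(0)|\big)\lesssim\theta\|p\|_\Lambda+\theta^2|p(0)|.$$
For small $\theta$, this gives the other two bounds in (8).

*Step 2: The channel and an enlarged oracle.* Let $H:=O^\top\Lambda O$, where $O$ is Haar and independent of $z:=s/\sqrt n$. Put $\delta:=\sigma/n^2$. Independently of $O$, draw $z'$ uniformly from the unit vectors within distance $\delta$ of $z$, and set $b:=Oz'$.

In this appendix, $\mathbb P$ denotes the resulting law of $(z,b,O)$. It is the product $\mathbb Q$ of the uniform laws on $\mathcal Z_n$, the unit sphere, and the orthogonal group, conditioned on $\|Oz-b\|\le\delta$. By Fact 3, we may replace $y$ with $\sqrt n\,O^\top\Lambda b+\sigma w$ at a cost of at most $1/n$ in probability.

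We reveal $b$, the noise $w$, and the action of $O^\top$ on $W_0:=\operatorname{span}(\Lambda b)$. Write $V_i:=O^\top W_i$. At step $i=1,\dots,T$, choose a unit vector $v_i\perp V_{i-1}$ such that the $i$th requested vector lies in $V_{i-1}+\operatorname{span}v_i$. Reveal $u_i:=Ov_i$, and then the action of $O^\top$ on
$$W_i:=W'+\Lambda W',\qquad W':=W_{i-1}+\operatorname{span}u_i.$$
This determines the requested product. Choose $v_{T+1}$ in the same way for the output $\hat s$.

The space $W_i$ is spanned by the vectors $\Lambda^mb$ with $1\le m\le i+1$ and the vectors $\Lambda^mu_j$ with $j\le i$ and $0\le m\le i-j+1$. Hence $\dim W_i+1\le k:=5T^2$. Define
$$\chi_i:=\langle v_i,z'\rangle,\qquad A_i:=\sum_{j=1}^i\chi_j^2,\qquad R_i:=\|\Pi_{W_i}b\|^2=\|\Pi_{V_i}z'\|^2.$$
For $i\le T$, the number $\chi_i=\langle u_i,b\rangle$ is determined by the revealed data. The next two steps bound $R_i$ in terms of $A_i$, and $A_{i+1}$ in terms of $R_i$.

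*Step 3: The gain from linear steps.* We show that there is an absolute constant $C_1\ge1$ such that, with probability at least $1-1/n$, for all $0\le i\le T$,
$$A_i\le\tfrac14\ \text{ and }\ R_j\le\tfrac14\text{ for all }j<i\quad\Longrightarrow\quad R_i\le C_1(\theta^2+A_i).\tag{9}$$

Under $\mathbb P$, regard $b=Oz'$ as one more product. By Fact 1, we can generate the process with independent vectors $g_0,\dots,g_T\sim\mathcal N(0,I/n)$, where $g_i$ is independent of everything before step $i$. Specifically, $b=g_0/\|g_0\|$ and
$$u_i=\chi_i\frac{b_i}{\|b_i\|^2}+c_i\,\Pi_{(W_{i-1}+\operatorname{span}b)^\perp}\,g_i,\qquad b_i:=\Pi_{W_{i-1}^\perp}b,\tag{10}$$
where $c_i\ge0$ normalizes $u_i$. The first term is omitted if $b_i=0$.

For an eigenvalue $\lambda$ of multiplicity $n_\lambda$, let $G_\lambda$ consist of the corresponding rows of $[g_0,\dots,g_T]$. Consider the following two conditions:

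- $|\langle g_i,b_i\rangle|\le\theta/\sqrt T$ for all $1\le i\le T$;
- for every $\lambda$, the singular values of $G_\lambda$ are within $\theta/(2\sqrt T)$ of $\sqrt{n_\lambda/n}$.

By Gaussian tail bounds and Fact 2, they fail with probability $\lesssim T\exp(-nT/(32\kappa^2))$, which is at most $1/n$ for large $C$. Assume that they hold. Since $\sqrt{n_\lambda/n}\ge\theta/\sqrt T$, the singular values of $G_\lambda$ lie between $\frac12\sqrt{n_\lambda/n}$ and $\frac32\sqrt{n_\lambda/n}$. In particular, $\frac12\le\|g_j\|\le\frac32$.

Under the premise of (9), we have $\|b_j\|^2\ge3/4$ and $c_j\gtrsim1$ for $1\le j\le i$. Modulo $W_{j-1}$, equation (10) reads
$$u_j/c_j\equiv g_j+\tau_jg_0,\qquad\tau_j:=\frac{\chi_j/c_j-\langle g_j,b_j\rangle}{\|b_j\|^2\|g_0\|}.$$
Thus $\sum_{j=1}^i\tau_j^2\lesssim A_i+\theta^2$. By the recursion for $W_i$, every $h\in W_i$ has the form
$$h=\sum_{j=0}^ip_j(\Lambda)g_j,\qquad\deg p_j\le T+1,\qquad p_0(0)=\sum_{j=1}^i\tau_jp_j(0).$$
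The lower bounds on the singular values give $\sum_j\|p_j\|_\Lambda^2\le4\|h\|^2$.

The part of $g_0$ in the strong eigenspaces has norm $O(\theta)$, so these eigenspaces contribute $O(\theta\|h\|)$ to $\langle h,g_0\rangle$. For $\lambda=\pm1/\kappa$, we have $\|G_\lambda^\top G_\lambda-I/2\|\lesssim\theta$. By (8), these two eigenspaces contribute $\bar p_0+O(\theta\|h\|)$. Again by (8) and the Cauchy–Schwarz inequality,
$$|\bar p_0|\le|p_0(0)|+O(\theta\|h\|)\lesssim(\sqrt{A_i}+\theta)\|h\|.$$
Hence $|\langle h,b\rangle|\lesssim(\sqrt{A_i}+\theta)\|h\|$ for all $h\in W_i$, which proves (9).

*Step 4: The gain from the constellation.* Put $\bar R:=4C_1\theta^2$. For small $\theta$, we have $\bar R\le1/4$ and $4\bar R^2\le\theta^2$. Also $2\delta\le\theta^2$. We show that, with probability at least $1-1/n$, for all $0\le i\le T$,
$$R_i\le\bar R\quad\Longrightarrow\quad A_{i+1}\le3\theta^2.\tag{11}$$

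Consider the following function of $z$ and the data revealed up to step $i$:
$$Z_i:=\mathbf 1\{\|\Pi_{V_i}z\|^2\le2\bar R\}\exp\big(n(A_i+\langle v_{i+1},z\rangle^2)/2\big),$$
where $A_i=\sum_{j\le i}\langle u_j,b\rangle^2$. Lemma 2 with $r=n$ gives
$$\mathbb E_{\mathbb P}Z_i\le4n\delta^{-k}e^{2n\bar R^2}\,\mathbb E_{\mathbb Q}\exp\Big(\frac n2\big(A_i+\|\Pi_{V_i+\operatorname{span}v_{i+1}}z\|^2\big)\Big).$$

Under $\mathbb Q$, the vector $z$ is independent of the revealed data and the seed. By Lemma 1, integrating over $z$ contributes a factor of at most $2n^{k/2}$.

Also under $\mathbb Q$, each $u_j$ is conditionally uniform on the unit sphere of $W_{j-1}^\perp$, a space of dimension at least $n-k$. Lemma 1 bounds the conditional mean of $\exp((n-k)\langle u_j,b\rangle^2/2)$ by $2\sqrt n$. The $u_j$ are orthonormal, so $A_i\le1$, and therefore $\mathbb E_{\mathbb Q}e^{nA_i/2}\le e^{k/2}(2\sqrt n)^T$.

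Altogether, for large $C$,
$$\mathbb E_{\mathbb P}Z_i\le\exp\big(2n\bar R^2+O(T^2\ln(n/\sigma))\big)\le\exp(3n\theta^2/4).$$
By Markov's inequality, $Z_i\le e^{n\theta^2}$ for all $i$, except with probability $(T+1)e^{-n\theta^2/4}\le1/n$.

Replacing $z'$ by $z$ changes a squared projection norm by at most $2\delta$. Thus $R_i\le\bar R$ makes the indicator in $Z_i$ equal to one, and then $A_{i+1}\le2\theta^2+2\delta\le3\theta^2$. This proves (11).

*Step 5: Conclusion.* Starting from $A_0=0$ and alternating (9) and (11), we obtain $R_T\le\bar R$ and $A_{T+1}\le3\theta^2$. Since $\hat s\in V_T+\operatorname{span}v_{T+1}$,
$$|\langle\hat s,s\rangle|/n\le\delta+\sqrt{R_T+\chi_{T+1}^2}\lesssim\theta,$$
except with total probability $3/n\lesssim\theta$. The average SER is $\frac12(1-\mathbb E\langle\hat s,s\rangle/n)\ge\frac12-O(\theta)$. Since $H$ is independent of $s$, some channel in $\mathcal H_\kappa$ has at least this average SER. ∎

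### E. Proof of Theorem 3(b)

Proposition 1(c) and $\sigma\le\varepsilon_t$ give $\ln\ln(1/\mathcal E_T^{\rm av})\ge2t\gamma-O(1)$.

For the converse, put $m:=\lceil t^8\varepsilon_t^{-2}\rceil\le n$. Since $\ln(m/\sigma)=O(t)$, condition (3) holds in dimension $m$ with $\eta=1/2$ for all large $t$. Consider the construction of Theorem 2 in this dimension, with $\delta=\sigma/m^2$ and with $\mathbb P$ and $\mathbb Q$ as in (1).

The channel is a function of $O_1,\dots,O_L$ alone, and it lies in $\mathcal H_\kappa$ for every value of these matrices. Let $N(H,s)$ be the expected number of errors of a given $T$-product detector. Then
$$\mathbb E_{\mathbb Q}\Big[2^{-m}\sum_{s'}N(H,s')\Big]\ge2^{-m}\,\mathbb E_{\mathbb Q}N(H,s)\ge2^{-m}\pi_\delta^L\,\mathbb E_{\mathbb P}N(H,s)\ge\tfrac12(\delta/2)^m.\tag{12}$$
The last step uses $\pi_\delta\ge\delta^r$, $rL\le m$, and Theorem 2, which gives at least one error with probability at least $1/2$.

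In dimension $n$, take a block diagonal channel with $\lfloor n/m\rfloor$ independent blocks drawn from $\mathbb Q$, padded with an identity block. A $T$-product detector for this system yields one for any single block, because the other channel blocks, symbols, and noise can be generated from the seed. Summing (12) over the blocks gives
$$\mathcal E_T^{\rm av}\ge\frac{(\delta/2)^m}{4m}\ge(\sigma/m)^{4m}.$$
Hence $\ln\ln(1/\mathcal E_T^{\rm av})\le\ln m+O(\ln t)=2t\gamma+O(\ln t)$. Since $|2t-T|\le1$, the proof is complete. ∎
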